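# Angles versus Signal: Tight Worst-Case Bounds for Variational Shadow Quantum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational shadow quantum learning (VSQL) slides one $k$-qubit circuit over $m$ windows of a quantum state and reads a single Pauli observable in each. Its main attraction is the small number of trainable angles. We determine what this economy costs in the worst case, for noiseless, ancilla-free circuits in which each of $L$ angles drives one Pauli rotation. First, if the fixed gates are unrestricted, the least $L$ for which some circuit separates all pairs of states with different window marginals is $k\log_3 4+O(1)$. Second, once $L$ exceeds a constant multiple of $k$, the best circuit, with its angles tuned to the pair, retains in the worst case a fraction

$$\Theta\Big(2^{-k}\sqrt{1+\min\{L\log L,\,4^k\}/m}\Big)$$

of the summed trace distances of the windows. The impossibility bound allows arbitrary fixed gates, while the matching construction needs only Clifford ones. For one window, the same circuit has the optimal worst-case guarantee, up to a constant, for every spectrum of the difference of the two states. For $m\ge L\log(2L)$ windows, training improves the worst-case guarantee by only a constant factor over a suitable circuit with random angles. The results concern the existence of good angles, not the cost of finding them.

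## Introduction

A variational classifier pays for each trainable angle with repeated runs of a quantum circuit, so designs with few angles are attractive. The VSQL framework of Li, Song and Wang (2021) follows this principle. One small *shadow circuit* is applied to every window of $k$ adjacent qubits, the observable $X^{\otimes k}$ is estimated, and a classical layer combines the resulting *shadow features*.

Li, Song and Wang count the parameters of this model (their Proposition 1). They also state that it distinguishes two states exactly when some window marginals differ (their Theorem 2 and Corollary 2.1). These two results pull in opposite directions. The second tacitly needs a sufficiently rich circuit, and it says nothing about the size of the signal, which governs the number of repetitions (their Proposition S2). We ask how few angles make the second result true, and how much signal a given number of angles can guarantee.

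Discrimination with restricted measurements has been studied through distinguishability norms (Matthews, Wehner and Winter 2009). Known results bound the bias of measurements built from designs (Ambainis and Emerson 2007), the number of outcomes of one good measurement (Aubrun and Lancien 2016), and the number of measurements in a nearly optimal family (Aubrun and Lancien 2015). Huang, Yang and Zhou (2026) count the settings needed to estimate given observables. None of these works counts the angles of a circuit that must generate the whole family. For angles and a single window, two endpoints are standard: a two-design guarantees a fraction of order $2^{-k}$ of the trace distance, and a universal circuit with $\Theta(4^k)$ angles guarantees a constant fraction. We know of no earlier matching bounds between these endpoints, or for a circuit shared among windows.

**Contributions.** First, we locate the threshold for separating all marginals up to an additive constant. Second, we determine the best worst-case signal up to a constant factor, for every number of windows and all $L\ge C_0k$. Third, we show that one circuit is optimal for all spectra at once, and we deduce a tight trade-off between angles and repetitions.

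The constructions are the main work. The impossibility bounds combine familiar tools: counting Fourier terms (Schuld, Sweke and Meyer 2021; Nemkov, Kiktenko and Fedorov 2023), covering numbers of circuits (Caro et al. 2022), and chaining. The constructions show that these bounds are attained, including the factor $\log L$ that one might take for an artifact of the covering argument.

## Method

### Preliminaries and notations

Throughout, $k\ge3$ and $d=2^k$. A state on $n\ge k$ qubits has $m=n-k+1$ windows of $k$ consecutive qubits. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line. The operators $X_1,Z_1$ are Pauli matrices on the first qubit of a register.

A *shadow circuit with $L$ angles* is a family of $k$-qubit unitaries

$$U(\theta)=V_{L+1}\prod_{l=L}^{1}e^{-i\theta_lP_l/2}\,V_l ,$$

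where the $P_l$ are non-identity Pauli strings, the $V_l$ are fixed unitaries, and the angles vary independently. This is the ansatz of Li, Song and Wang with a final fixed gate allowed, which changes $L$ by at most one. The circuit is *elementary* if it consists of single-qubit Pauli rotations and CNOT gates between arbitrary qubits of the window.

With $O=X^{\otimes k}$, the *observables* of the circuit are $H(\theta)=U(\theta)^\dagger OU(\theta)$. They define a seminorm on Hermitian matrices,

$$g_U(\Delta)=\max_\theta|\operatorname{Tr}(H(\theta)\Delta)|\le\|\Delta\|_1 .$$

We abbreviate

$$\Lambda=\min\{L\log_2(2L),\,4^k\}.$$

### Worst-case signal

Given states $\rho^{(0)},\rho^{(1)}$, let $\Delta_i$ be the difference of their marginals on window $i$. With classical weights $|w_i|\le1$, the largest difference that VSQL can produce before its activation function is

$$G_U=\max_\theta\sum_{i=1}^m|\operatorname{Tr}(H(\theta)\Delta_i)| .$$

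Using $n_s$ copies of the circuit multiplies this by exactly $n_s$, so we consider one copy. A separate optimal (Helstrom) measurement in each window would give $D=\sum_i\|\Delta_i\|_1$.

**Definition 1.** The *worst-case signal* $\Gamma_m(U)$ is the infimum of $G_U/D$ over all pairs of $n$-qubit states with $D>0$.

The circuit is chosen before the pair, and the angles after it. Both $G_U$ and $D$ are seminorms of $\rho^{(0)}-\rho^{(1)}$ on a finite-dimensional space. Hence $\Gamma_m(U)>0$ exactly when $U$ separates all pairs with different window marginals.

### Sketch of our construction

Algorithm 1 builds the circuit that attains the optimal signal. Its integers $b$ and $t$ are chosen in the proof of Theorem 3.

> **Algorithm 1: a shadow circuit with optimal worst-case signal**
>
> 1. Take a product $W_\phi$ of $O(k)$ Pauli rotations whose fourth moments, for random $\phi$, are close to the Haar moments.
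> 2. Take a block $R_\vartheta$ of $O(4^b/b)$ rotations that can imitate any choice of $4^b$ signs.
> 3. Form the *seed circuit* $U_0=JR_\vartheta W_\phi$, where $J$ is a product of CNOT gates with $J^\dagger OJ=X_1$.
> 4. For $j=1,\dots,t$, set $U_j=U_{j-1}\cdot U_0(\theta')^{-1}e^{-i\eta O/2}U_0(\theta)$, with fresh angles $\theta,\theta',\eta$.
> 5. Output $U_t$.

Step 1 spreads the signal over $4^b$ blocks, by the fourth-moment method of Ambainis and Emerson (2007). Step 2 aligns the signs of these blocks. It stores about $b$ signs per angle by means of a coin-weighing matrix (Erdős and Rényi 1963; Lindström 1965) and a Riesz product (Rudin 1962).

Step 4 uses the observables of the seed circuit as generators of small rotations, and $t$ such layers gain a factor $\sqrt t$. Its analysis borrows the averaging of rotations from randomized compiling (Campbell 2019) and signed combinations of rotations from Koczor, Morton and Benjamin (2024).

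## Theoretical Performance Analysis

All proofs are in the Supplementary Material.

### Number of parameters

We begin with the number of angles needed for any signal at all.

**Theorem 2.**

*(a) If $L<1+(k-1)\log_34$, every shadow circuit with $L$ angles has $\Gamma_m(U)=0$ for all $m$. If the fixed gates are Clifford, the same holds whenever $L<2k$.*

*(b) There is a shadow circuit with at most $k\log_34+C$ angles, and unrestricted fixed gates, that has $\Gamma_m(U)>0$ for all $m$.*

The threshold is therefore about $1.262$ angles per qubit of the window, and Clifford fixed gates cannot reach it for large $k$. One rotation can at most triple the dimension spanned by the observables. Part (b) shows that tripling can be sustained until the space is full, with only a constant factor lost in total.

### Classification ability in one window

The size of the signal depends on the spectrum of the difference. For $T>0$ and Hermitian $\Delta$, define

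$$K_T(\Delta)=\max\{\operatorname{Tr}(B\Delta):B=B^\dagger,\ \|B\|\le1,\ \|B\|_2^2\le T\}.$$

If $\Delta\ne0$ has rank $r$, then

$$K_T(\Delta)\ge\min\{1,\sqrt{T/r}\}\,\|\Delta\|_1, \tag{1}$$

as one sees by taking $B$ proportional to the sign of $\Delta$. Equality holds when the nonzero eigenvalues have equal modulus, because $K_T(\Delta)\le\min\{\|\Delta\|_1,\sqrt T\|\Delta\|_2\}$.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds.*

*(a) For $L\ge C_0k$, there is a shadow circuit $U$ with at most $L$ angles and Clifford fixed gates such that*
$$g_U(\Delta)\ge c\,K_{\Lambda/d}(\Delta)\quad\text{for every traceless Hermitian }\Delta .$$
*For $L\ge C_0k^2$, it can be taken elementary, with at most $L$ gates in total.*

*(b) For every shadow circuit $U$ with $L\ge1$ angles, every Hermitian $\Delta$, and a Haar-random unitary $W$,*
$$\mathbb E\,g_U(W\Delta W^\dagger)\le C\,K_{\Lambda/d}(\Delta).$$

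Thus a circuit designed for one known spectrum has a worst-case guarantee at most a constant times that of the circuit in (a). Retaining a constant fraction of the trace distance takes $\Theta(2^k/k)$ angles for all pure window states, and $\Theta(4^k/k)$ angles for all mixed ones.

In the mixed case, a fixed layout of $O(4^k/k)$ elementary gates suffices. By comparison, the traceless $\pm1$-valued observables form a manifold of dimension $4^k/2$, so realizing all of them exactly takes at least $4^k/2$ angles.

### The price of sliding

Our main result accounts for the sharing of one circuit among all windows.

**Theorem 4.** *For every $m\ge1$, every shadow circuit with $L\ge1$ angles satisfies*
$$\Gamma_m(U)\le C\,2^{-k}\sqrt{1+\Lambda/m}.$$
*For $L\ge C_0k$, the circuit of Theorem 3(a), which does not depend on $m$, satisfies*
$$\Gamma_m(U)\ge c\,2^{-k}\sqrt{1+\Lambda/m}\quad\text{for all }m\ge1 .$$

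In effect, the angles provide a budget of $\Lambda$ signs, and the windows divide it among themselves. The term $1$ under the square root needs no training.

**Corollary 4.1.** *There is a shadow circuit with $O(k)$ angles such that, for uniformly random angles and every pair of states,*
$$\mathbb E\sum_i|\operatorname{Tr}(H(\theta)\Delta_i)|\ge c\,2^{-k}D .$$
*If $m\ge\Lambda$, no trained circuit with $L$ angles has a worst-case signal exceeding this guarantee by more than a constant factor.*

So the number of angles cannot stay independent of the system size if training is to keep a large worst-case advantage. On structured data, training may of course help much more.

### Number of repetitions

A *repetition* takes a fresh copy of the state, applies the circuit to one window with any angles, and records the $\pm1$ outcome of $O$.

**Proposition 5.** *Let $0<\delta\le1/2$. For every shadow circuit with $L\ge1$ angles, there is a pair of states with $\max_i\|\Delta_i\|_1=2\delta$ that requires at least $c\,4^k/(\Lambda\delta^2)$ repetitions to distinguish with error at most $1/3$. This holds even if the pair is known and the windows and angles are chosen adaptively. For $L\ge C_0k$, the circuit of Theorem 3(a) distinguishes every known pair with $\max_i\|\Delta_i\|_1\ge2\delta$, with the same error, in $C\,4^k/(\Lambda\delta^2)$ repetitions.*

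In the range $C_0k\le L\le4^k/k$, the optimal number of repetitions multiplied by $L\log L$ is therefore $\Theta(4^k/\delta^2)$.

## Discussions

We have determined how many angles VSQL needs to see every difference between window marginals, and how much of that difference it can be guaranteed to see. In the worst case, a saving in angles is repaid in repetitions, almost in inverse proportion.

The results have limits. We have not optimized the constants, and they are large: the proof of Theorem 2(b) gives an additive constant of about $2^{24}$. Between $k\log_34+C$ and $C_0k$ angles, we show that the optimal signal is positive and bound it from above, but we do not determine its order. The bounds assume the one-bit readout of VSQL and do not cover processing all $k$ measured bits or reusing an angle in several gates. It also remains open whether gradient-based training can find angles that attain the optimal signal.

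---

# Supplementary Material

This supplement contains:

- the analysis of Algorithm 1 (Lemmas S1–S4);
- a chaining bound for arbitrary shadow circuits (Lemma S5);
- proof details for Theorems 2, 3 and 4, Corollary 4.1 and Proposition 5.

## Analysis of Algorithm 1

### Random angles

**Lemma S1.** *There is a product $W_\phi$ of $172k$ Pauli rotations with the following property. Let $\phi$ be uniform and put $H_\phi=W_\phi^\dagger X_1W_\phi$. For all traceless Hermitian $Q,\Delta$ and all Hermitian $B$,*

$$\mathbb E\,|\operatorname{Tr}(QW_\phi\Delta W_\phi^\dagger)|\ge c\,\|Q\|_2\|\Delta\|_2/d, \tag{S1}$$

$$|\mathbb E\operatorname{Tr}(H_\phi BH_\phi\Delta)|\le2\,\|B\|_2\|\Delta\|_2/d^2. \tag{S2}$$

*Proof.* Let $\Pi_P$ be the average of $(W\otimes\bar W)^{\otimes4}$ over $W=e^{-i\phi P/2}$ with $\phi$ uniform, and let $\Pi$ be its Haar average. Both are orthogonal projections, and so is $\Pi'_P=\Pi_P-\Pi$. Theorem 1.1 of Haah, Liu and Tan (2024), for fourth moments, gives $\|\mathbb E_P\Pi'_P\|\le15/16$, where $P$ is a uniform non-identity Pauli string.

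It follows that for every matrix $M$, some $P$ satisfies $\|\Pi'_PM\|_2^2\le\frac{15}{16}\|M\|_2^2$. Start from $M=I$, with $\|I\|_2^2=d^8$, and choose $\ell=172k$ strings successively. Since $(15/16)^{172}\le2^{-16}$,

$$\|\Pi_{P_\ell}\cdots\Pi_{P_1}-\Pi\|=\|\Pi'_{P_\ell}\cdots\Pi'_{P_1}\|\le d^{-4}.$$

Let $W_\phi$ be the product of the corresponding rotations. For $j=4$, and for $j=2$ by padding with two factors $I/\sqrt d$, the mean of $\operatorname{Tr}(AW_\phi^{\otimes j}A'W_\phi^{\dagger\otimes j})$ differs from its Haar value by at most $d^{-4}\|A\|_2\|A'\|_2$.

Put $x=\operatorname{Tr}(QW_\phi\Delta W_\phi^\dagger)$ and $\sigma=\|Q\|_2\|\Delta\|_2/d$. The Haar value of $\mathbb Ex^2$ is $\sigma^2d^2/(d^2-1)$, so $\mathbb Ex^2\ge\sigma^2$.

By the Weingarten formula (Collins and Śniady 2006), the Haar value of $\mathbb Ex^4$ is a sum over pairs of permutations of four elements. Each term is a coefficient $O(d^{-4})$ times a product of traces of powers of $Q$ and of $\Delta$, of total degree four in each. A traceless Hermitian $Q$ satisfies $|\operatorname{Tr}Q^j|\le\|Q\|_2^j$ for all $j\ge1$, so $\mathbb Ex^4\le C\sigma^4$. Hölder's inequality gives $\mathbb E|x|\ge(\mathbb Ex^2)^{3/2}/(\mathbb Ex^4)^{1/2}\ge c\sigma$, which is (S1).

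For (S2), let $F$ be the swap operator, so that $\operatorname{Tr}(HBH\Delta)=\operatorname{Tr}((H\otimes H)(B\otimes\Delta)F)$. The Haar mean of $H\otimes H$ is $(dF-I)/(d^2-1)$, which gives the value $-\operatorname{Tr}(B\Delta)/(d^2-1)$. The error is at most $d^{-4}\cdot d\,\|B\|_2\|\Delta\|_2$, and $1/(d^2-1)+d^{-3}\le2/d^2$. ∎

### The seed circuit

The next lemma is the classical coin-weighing bound in the form we need.

**Lemma S2.** *For $N\ge2$, there is a matrix $M\in\{\pm1\}^{N\times p}$ with $p\le CN/\log N$ such that $z^\top M\ne0$ for every nonzero $z\in\{0,\pm1,\pm2\}^N$.*

*Proof.* Choose $M$ uniformly at random. If $z$ has $s$ nonzero entries, then by Erdős (1945) a column is orthogonal to $z$ with probability at most $\binom{s}{\lfloor s/2\rfloor}2^{-s}\le(s+1)^{-1/2}$.

There are at most $(4eN/s)^s$ such vectors $z$. This number is at most $(s+1)^{C'N/\log N}$ for an absolute constant $C'$. Indeed, its logarithm is at most $\sqrt N\log(4eN)$ when $s\le\sqrt N$, and at most $N\log(4e)$ when $\sqrt N<s\le N$. With $p=\lceil2C'N/\log N\rceil+4$, the failure probability is at most $\sum_{s\ge1}(s+1)^{-2}<1$. ∎

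**Lemma S3.** *For each integer $1\le b\le(k-1)/2$, there is a shadow circuit $U_0$ with Clifford fixed gates and $O(k+4^b/b)$ angles such that*

$$g_{U_0}(\Delta)\ge c\,2^b\|\Delta\|_2/\sqrt d$$

*for all traceless Hermitian $\Delta$. Its observables include every $H_\phi$. It can alternatively be taken elementary, with $O(k^2+4^b/b)$ gates.*

*Proof.* Let $N=2^b$ and take $M$ from Lemma S2. Use the first qubit as a target, and the next $2b$ qubits as two registers with bases $|j\rangle$ and $|a\rangle$.

A multiplexed rotation $\sum_aR_z(\alpha_a)\otimes|a\rangle\langle a|$ with arbitrary $\alpha\in\mathbb R^N$ is a product of $N$ commuting Pauli rotations, by the Walsh expansion of $\alpha$. It can also be built from $N$ single-qubit rotations and $N$ CNOT gates (Möttönen et al. 2004). The same holds with $R_y$ in place of $R_z$.

For each $l\le p$, apply three multiplexed rotations:

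1. $R_y(\pi)$ on the target for those $j$ with $M_{jl}=-1$, and the identity for the other $j$;
2. $R_z(\vartheta_{la})$ on the target, controlled by $a$;
3. the inverse of the first.

Conjugation by $R_y(\pi)$ reverses the sign of $Z$. The product over $l$ is therefore

$$R_\vartheta=\sum_{j,a}R_z(\varphi_{ja})\otimes|j,a\rangle\langle j,a|\otimes I,\qquad\varphi_{ja}=\sum_lM_{jl}\vartheta_{la}.$$

It uses $3pN=O(4^b/b)$ rotations, all of which we count as angles.

Fix signs $\epsilon_{ja}$. Independently for each $a$, draw $(\vartheta_{la})_l\in[0,2\pi]^p$ with density $\prod_j(1+\epsilon_{ja}\cos\varphi_{ja})$ relative to the uniform measure. This density expands as

$$\sum_{z\in\{0,\pm1\}^N}\ \prod_j(\epsilon_{ja}/2)^{|z_j|}\ \exp\Big(i\sum_l(z^\top M)_l\,\vartheta_{la}\Big).$$

By Lemma S2, only $z=0$ contributes to its integral, which is $1$. Likewise, only $z=-e_j$ contributes to $\mathbb Ee^{i\varphi_{ja}}$, which is $\epsilon_{ja}/2$. Since $R_z(\varphi)^\dagger XR_z(\varphi)=\cos\varphi\,X-\sin\varphi\,Y$, we obtain

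$$\mathbb E\,R_\vartheta^\dagger X_1R_\vartheta=\frac12\sum_{j,a}\epsilon_{ja}Q_{ja},\qquad Q_{ja}=X\otimes|j,a\rangle\langle j,a|\otimes I .$$

Each $Q_{ja}$ is traceless, with $\|Q_{ja}\|_2=\sqrt d/N$.

Let $J$ consist of CNOT gates from the first qubit to all the others, and set $U_0=JR_\vartheta W_\phi$. For each $\phi$, choose the signs to match those of $\operatorname{Tr}(Q_{ja}W_\phi\Delta W_\phi^\dagger)$. A maximum is at least an average, so (S1) gives

$$g_{U_0}(\Delta)\ge\frac12\,\mathbb E_\phi\sum_{j,a}|\operatorname{Tr}(Q_{ja}W_\phi\Delta W_\phi^\dagger)|\ge cN\|\Delta\|_2/\sqrt d .$$

Setting $\vartheta=0$ gives the observable $H_\phi$. For the elementary version, each of the $O(k)$ rotations in $W_\phi$ costs $O(k)$ gates. ∎

### Amplification

**Lemma S4.** *Suppose that $g_{U_0}(\Delta)\ge r\|\Delta\|_2$ for all traceless Hermitian $\Delta$, where $r>0$, and that the observables of $U_0$ include every $H_\phi$. Then for $t\ge1$ and all such $\Delta$, the circuit $U_t$ of Algorithm 1 satisfies*

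$$g_{U_t}(\Delta)\ge K_{r^2t}(\Delta)/80 .$$

*Proof.* Write $g_j=g_{U_j}$, $T=r^2t$ and $K=K_T(\Delta)$. Let $\mathcal H$ be the set of observables of $U_0$ together with their negatives. The support function of $\mathcal H$ is $g_0$. Hence its convex hull contains every traceless Hermitian matrix of Hilbert–Schmidt norm at most $r$.

*One layer.* With $\theta'=\theta$, a layer realizes $e^{i\eta H}$ for any $H\in\mathcal H$ and any real $\eta$. In particular it realizes $I$, $iH$ and $(I+i\tau H)/\sqrt{1+\tau^2}$. Each such unitary $V$ satisfies $g_{j-1}(V\Delta V^\dagger)\le g_j(\Delta)$. Thus $g_{j-1}\le g_j$, and the identity

$$\Delta+i\tau[H,\Delta]=(I+i\tau H)\Delta(I-i\tau H)-\tau^2H\Delta H$$

gives

$$g_{j-1}(\Delta+i\tau[H,\Delta])\le(1+2\tau^2)\,g_j(\Delta). \tag{S3}$$

The left side is convex in $H$, so (S3) holds throughout the convex hull of $\mathcal H$.

*Many layers.* Let $A$ be traceless Hermitian with $\|A\|\le1$ and $\|A\|_2^2\le T$. Put $\mathcal A=i[A,\cdot\,]$ and $s=1/10$. Apply (S3) $t$ times, with $H=A/\sqrt t$ and $\tau=s/\sqrt t$, to get

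$$g_0\big((1+s\mathcal A/t)^t\Delta\big)\le e^{2s^2}g_t(\Delta).$$

For $H\in\mathcal H$ and $j\ge1$, the Hermitian matrix $\mathcal A^jH$ has operator norm at most $2^j$ and Hilbert–Schmidt norm at most $2^j\sqrt T$. Since $\operatorname{Tr}(H\mathcal A^j\Delta)=(-1)^j\operatorname{Tr}((\mathcal A^jH)\Delta)$, we have $g_0(\mathcal A^j\Delta)\le2^jK$. Expand the power, use $\binom tjt^{-j}\le1/j!$, and isolate the linear term:

$$s\,g_0(\mathcal A\Delta)\le(e^{2s^2}+1)\,g_t(\Delta)+(e^{2s}-1-2s)K. \tag{S4}$$

*Choice of $A$.* Let $B$ attain the maximum that defines $K$. We have $\|B\|_2\le\sqrt d\min\{1,\sqrt T\}$. Testing with a multiple of $\Delta$ shows that $K\ge\min\{1,\sqrt T\}\|\Delta\|_2$. By (S2), some $H=H_\phi$ therefore satisfies

$$\operatorname{Tr}(HBH\Delta)\le2d^{-3/2}K\le K/2 .$$

Take $A=\frac i2[H,B]$. It is traceless and Hermitian, with $\|A\|\le1$ and $\|A\|_2^2\le T$. Moreover $\mathcal AH=B-HBH$, so $g_0(\mathcal A\Delta)\ge K/2$. Now (S4) gives $0.05K\le2.03\,g_t(\Delta)+0.022K$, which proves the lemma. ∎

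## A chaining bound

Here $\|\cdot\|_{\psi_2}$ denotes the subgaussian norm.

**Lemma S5.** *Let $U$ have $L\ge1$ angles. Let $x_1,\dots,x_m$ be independent random linear functionals such that, for every traceless Hermitian $A$, each $x_i(A)$ has mean zero and $\|x_i(A)\|_{\psi_2}\le\sigma\|A\|$. Then*

$$\mathbb E\max_\theta\sum_i|x_i(H(\theta))|\le C\sigma\sqrt{m(m+\Lambda)} .$$

*Proof.* Consider the tuples $(A_i)_i=(w_iH(\theta))_i$ with $w\in\{\pm1\}^m$, in the metric $\max_i\|A_i-A_i'\|$. This set has diameter at most $2$. The maximum in the lemma is the supremum over it of the centered process $\sum_ix_i(A_i)$. By independence, the increments of this process have subgaussian norm at most $C\sigma\sqrt m$ times the distance.

The map $H$ is $2\pi$-periodic in each angle, and $\|H(\theta)-H(\theta')\|\le\sum_l|\theta_l-\theta'_l|$. Its values lie in the unit ball of a normed space of dimension $d^2$. The covering number at scale $\varepsilon$ is therefore at most

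$$\mathcal N(\varepsilon)=2^m\min\{(1+\pi L/\varepsilon)^L,\ (1+2/\varepsilon)^{d^2}\}.$$

Dudley's inequality (Vershynin 2018, Theorem 8.1.3) bounds the expected supremum by $C\sigma\sqrt m\int_0^2\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$. The integral is at most $C\sqrt{m+\Lambda}$. ∎

We apply this together with concentration on the unitary group (Meckes 2019, Theorem 5.17). If $f$ is $\beta$-Lipschitz on $\mathrm U(q)$ in Hilbert–Schmidt norm and $W$ is Haar random, then

$$\|f(W)-\mathbb Ef\|_{\psi_2}\le C\beta/\sqrt q . \tag{S5}$$

## Proof details

### Proof of Theorem 2

**Part (a).** In each angle, $H(\theta)$ is a combination of $1$, $\cos\theta_l$ and $\sin\theta_l$. The observables therefore span a real space of dimension at most $3^L$. With Clifford fixed gates they lie in the span of at most $2^L$ Pauli strings, because each rotation splits a string into at most two.

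The Hermitian $k$-qubit matrices whose partial trace over the first qubit vanishes form a space of dimension $3\cdot4^{k-1}$. Under either hypothesis this exceeds the dimension of the span. So this space contains a nonzero $S$ with $\|S\|\le1$ that is orthogonal to every $H(\theta)$. The states $2^{-n}(I\pm S\otimes I)$ have $\Delta_1=2S/d$ and $\Delta_i=0$ for $i>1$. Thus $G_U=0<D$.

**Part (b).** It suffices to make the observables span $\mathfrak{sl}_d$, the complex traceless matrices. Then $g_U$ is a norm on traceless Hermitian matrices, and $G_U\ge\max_ig_U(\Delta_i)$ gives $\Gamma_m(U)>0$.

*Step 1: a problem about subspaces.* Let $P$ be a complex traceless involution, not necessarily Hermitian. For a subspace $\mathcal V\subseteq\mathfrak{sl}_d$, put

$$\Phi_P\mathcal V=\mathcal V+P\mathcal VP+[P,\mathcal V].$$

This is the span of the spaces $e^{i\theta P/2}\mathcal Ve^{-i\theta P/2}$ over all real $\theta$. Let $\lambda(\mathcal V)$ be the least $t$ such that $\Phi_{P_t}\cdots\Phi_{P_1}\mathcal V=\mathfrak{sl}_d$ for some such involutions, or $\infty$ if there is none. We use three properties.

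- (i) Enlarging $\mathcal V$ cannot increase $\lambda$, and $\lambda(\mathcal V)\le1+\lambda(\Phi_P\mathcal V)$.
- (ii) If $\mathcal V'$ is a limit of $\mathrm{GL}_d$-conjugates of $\mathcal V$ in the Grassmannian, then $\lambda(\mathcal V)\le\lambda(\mathcal V')$. Indeed, spanning with given involutions is an open condition on the subspace, and $\lambda$ is invariant under conjugation.
- (iii) The involutions may be taken Hermitian. Write $P_j=u_jOu_j^{-1}$. Spanning means that some minor, a regular function of $(u_j)\in\mathrm{GL}_d^t$, is nonzero. Such a function cannot vanish identically on the Zariski dense subset $\mathrm U(d)^t$.

For unitary $u_j$, the gate $e^{-i\theta_jP_j/2}$ is a Pauli rotation between fixed gates. The observables of $e^{-i\theta_1P_1/2}\cdots e^{-i\theta_tP_t/2}$ span $\Phi_{P_t}\cdots\Phi_{P_1}\mathbb CO$. It remains to prove that $\lambda(\mathbb CO)\le k\log_34+C$.

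The Lie algebra $\mathfrak{sl}_d$ is simple and is spanned by Pauli strings. So every nonzero proper subspace grows under $\Phi_P$ for some Pauli string $P$, and $\lambda(\mathcal V)\le d^2$ for all $\mathcal V\ne0$. We may therefore assume $k\ge12$.

*Step 2: passage to directed graphs.* Let $E_{ab}$ be the matrix units. For a set $\mathcal E$ of directed edges $(a,b)$ on $\{1,\dots,d\}$ with $a\ne b$, let $\mathcal V_{\mathcal E}$ be the span of the corresponding $E_{ab}$. Conjugation by $\operatorname{diag}(s^{2^a})_a$ multiplies $E_{ab}$ by $s^{2^a-2^b}$. As $s\to\infty$, the antidiagonal line $\mathbb CO$ tends to $\mathbb CE_{d1}$. So we start from $\mathcal E_0=\{(d,1)\}$.

Take a perfect matching $a\leftrightarrow a'$. Its permutation matrix $P$ is a traceless involution. A *cell* is a set $\{a,a'\}\times\{b,b'\}$ formed from two different matched pairs. From each cell that meets $\mathcal E$, select one edge $(a,b)\in\mathcal E$. Then $\Phi_P\mathcal V_{\mathcal E}$ contains

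$$E_{ab},\qquad E_{a'b'},\qquad E_{a'b}-E_{ab'} .$$

The four indices are distinct, so $2^{a'}-2^b\ne2^a-2^{b'}$. Under the diagonal conjugation above, the line through the third matrix therefore tends to $\mathbb CE_{a'b}$ or to $\mathbb CE_{ab'}$.

The limits form an edge set $\mathcal E'$ with exactly three edges in each cell that meets $\mathcal E$, and no other edges. By (i) and (ii),

$$\lambda(\mathcal V_{\mathcal E})\le1+\lambda(\mathcal V_{\mathcal E'}).$$

*Step 3: random matchings almost triple the graph.* Generate $\mathcal E_1,\mathcal E_2,\dots$ with independent uniform matchings. We always have $|\mathcal E_l|\le3^l$. Let $Q_l^+$ and $Q_l^-$ be the sums of the squared out-degrees and in-degrees of $\mathcal E_l$.

Suppose that $\mathcal E_l$ meets $u$ cells with rows $\{a,a'\}$. Then $u\le\deg^+a+\deg^+a'$. The new out-degrees of $a$ and $a'$ lie in $[u,2u]$ and sum to $3u$, so their squares sum to at most $5u^2$. Hence

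$$Q_{l+1}^+\le5Q_l^++5\sum_a\deg^+(a)\deg^+(a').$$

Given $\mathcal E_l$, the last sum has mean at most $9^l/(d-1)$. The same argument applies to in-degrees, and induction from $Q_0^\pm=1$ gives

$$\mathbb EQ_l^\pm\le5^l+\frac{5\cdot9^l}{4(d-1)} .$$

The number of cells met is at least $|\mathcal E_l|$, minus the number of edges that join matched vertices, minus the number of unordered pairs of edges that share a cell. We bound these two losses.

- An edge joins matched vertices with probability $1/(d-1)$.
- There are $(Q_l^++Q_l^-)/2-|\mathcal E_l|$ pairs of edges with a common tail or a common head. Each such pair shares a cell with probability at most $1/(d-1)$.
- Any other pair can share a cell only if its four endpoints are distinct, its tails are matched, and its heads are matched. This has probability at most $1/((d-1)(d-3))$.

The expected total loss is thus at most

$$\frac{\mathbb E(Q_l^++Q_l^-)}{2(d-1)}+\frac{9^l}{2(d-1)(d-3)}\le\frac{2\cdot5^l}{d}+\frac{2\cdot9^l}{d^2}.$$

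So $e_l=3^{-l}\,\mathbb E|\mathcal E_l|$ satisfies $e_0=1$ and

$$e_{l+1}\ge e_l-2(5/3)^l/d-2\cdot3^l/d^2 .$$

Let $h$ be the largest integer with $3^h\le d^2/100$. Since $5/3<\sqrt3$, we have $(5/3)^h\le d/10$. Summing the losses gives $e_h\ge1-0.3-0.01>1/2$. Some outcome therefore has $|\mathcal E_h|\ge d^2/600$, and for this outcome

$$\lambda(\mathbb CO)\le h+\lambda(\mathcal V_{\mathcal E_h}),\qquad h\le k\log_34 .$$

*Step 4: a subspace of constant density needs only constantly many steps.* We use Borel's fixed point theorem: a connected solvable algebraic group acting on a nonempty projective variety has a fixed point (Borel 1991, Theorem 10.4). Apply it to the invertible upper triangular matrices, acting on the closure of their orbit of $\mathcal V_{\mathcal E_h}$. We obtain a limit $\mathcal V'$ of conjugates, of dimension at least $d^2/600$, that is stable under this group.

Being stable under diagonal matrices, $\mathcal V'$ is the sum of a space of diagonal matrices and of lines $\mathbb CE_{ab}$. It is also closed under commutators with $E_{ab}$ for $a<b$.

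Put $q=2^{12}$ and $p=d/q$. The diagonal, the first $p$ rows and the last $p$ columns together contain at most $d+2pd\le3d^2/4096<d^2/600$ positions. So $\mathcal V'$ contains some $E_{ab}$ with $a\ne b$, $a>p$ and $b\le d-p$. For $i\le p$ and $j>d-p$, the double commutator $[[E_{ia},E_{ab}],E_{bj}]$ lies in $\mathcal V'$ and equals $E_{ij}$ or $2E_{ij}$. Therefore

$$\mathcal V'\supseteq E_{1q}\otimes\mathrm M_p ,$$

where $\mathrm M_p$ denotes all $p\times p$ matrices. Apply the last paragraph of Step 1 to the first tensor factor, using involutions $P\otimes I$. After at most $q^2$ steps, the space contains $\mathcal U=\mathfrak{sl}_q\otimes\mathrm M_p$.

One more step suffices. The annihilator of $\mathcal U$ in $\mathfrak{sl}_d$ under the trace form is $I_q\otimes\mathfrak{sl}_p$. Take

$$P=\bigoplus_{j=1}^{q/2}\begin{pmatrix}0&v_j\\ v_j^{-1}&0\end{pmatrix},$$

where $v_2,v_3$ are the clock and shift matrices on $\mathbb C^p$, and all other $v_j$ are the identity. Suppose that $P(I_q\otimes B)P=I_q\otimes B'$ with $B$ traceless. The first block gives $B'=B$. The next two show that $B$ commutes with the clock and shift matrices, so $B=0$. Hence $\mathcal U+P\mathcal UP$ has zero annihilator and equals $\mathfrak{sl}_d$.

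We conclude that $\lambda(\mathbb CO)\le k\log_34+q^2+1$. ∎

### Proof of Theorem 3

**Part (a).** We treat both versions together. Either let $\kappa=k$ and measure size by the number of angles, or let $\kappa=k^2$ and measure size by the number of elementary gates. For a suitable integer constant $C_1$, both the seed circuit of Lemma S3 and the rotation $e^{-i\eta O/2}$ have size at most

$$\ell=C_1(\kappa+4^b/b).$$

So $U_t$ has size at most $(3t+1)\ell\le4t\ell$.

Let $C_0=32C_1$ and $L\ge C_0\kappa$. Choose the largest integer $b\in[1,(k-1)/2]$ with $4^b/b\le L/(8C_1)$; the value $b=1$ qualifies. Then $\ell\le L/4$. Put $t=\lfloor L/(4\ell)\rfloor$, so that $t\ge L/(8\ell)$ and $U_t$ has size at most $L$. There are two cases.

- If $b=\lfloor(k-1)/2\rfloor$, then $b\ge k/4$ and $4^b/b\ge ck^2\ge c\kappa$.
- Otherwise, maximality gives $4^b/b\ge cL\ge c\kappa$, and hence $b\ge c\log_2(2L)$.

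In both cases $\ell\le C4^b/b$ and $Lb\ge c\Lambda$. Lemma S3 provides $r=c2^b/\sqrt d$, so

$$r^2t\ge c\,\frac{4^bL}{d\,\ell}\ge c\,\frac{Lb}{d}\ge c\,\frac{\Lambda}{d}.$$

Finally, $K_T$ is nondecreasing in $T$, and $K_{\alpha T}\ge\sqrt\alpha\,K_T$ for $0<\alpha\le1$. Lemma S4 now gives the claim.

**Part (b).** The function $K_T$ is the support function of an intersection of two balls. By duality, there are Hermitian $\Delta',\Delta''$ with $\Delta=\Delta'+\Delta''$ and

$$K_T(\Delta)=\|\Delta'\|_1+\sqrt T\|\Delta''\|_2 .$$

Take $T=\Lambda/d$. For traceless $A$, the variable $x(A)=\operatorname{Tr}(AW\Delta''W^\dagger)$ has mean zero and is $2\|A\|\|\Delta''\|_2$-Lipschitz in $W$. By (S5), Lemma S5 applies with $m=1$ and $\sigma=C\|\Delta''\|_2/\sqrt d$. Hence

$$\mathbb E\,g_U(W\Delta W^\dagger)\le\|\Delta'\|_1+C\sqrt{\Lambda/d}\,\|\Delta''\|_2\le C\,K_{\Lambda/d}(\Delta).\qquad∎$$

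### Proof of Theorem 4 and Corollary 4.1

**Upper bound.** Let $W_1,\dots,W_m$ be independent Haar unitaries on $k-2$ qubits, and put

$$S_i=Z\otimes W_iZ_1W_i^\dagger\otimes Z,\qquad x_i(A)=\operatorname{Tr}(AS_i)/d .$$

Each $x_i(A)$ has mean zero. It is $4\|A\|/\sqrt d$-Lipschitz in $W_i$, because $|\operatorname{Tr}(AS)|\le\sqrt d\,\|A\|\|S\|_2$ for every $S$. By (S5), Lemma S5 applies with $\sigma=C/d$. So some choice of the $W_i$ satisfies

$$\max_\theta\sum_i|x_i(H(\theta))|\le C\sqrt{m(m+\Lambda)}/d. \tag{S6}$$

Let $\tilde S_i$ be $S_i$ acting on window $i$ of the $n$ qubits, and define the states

$$\rho^{(0)},\rho^{(1)}=2^{-n}\Big(I\pm\frac1m\sum_i\tilde S_i\Big).$$

A window $j\ne i$ omits the first or the last qubit of window $i$, so $\tilde S_i$ contributes nothing to its marginal. Thus $\Delta_i=2S_i/(md)$ and $D=2$. By (S6), $G_U/D\le C\sqrt{1+\Lambda/m}\,/d$.

**Lower bound.** The observables of the circuit in Theorem 3(a) include every $H_\phi$. By (S1) with $Q=X_1$, and since $\|\Delta_i\|_1\le\sqrt d\,\|\Delta_i\|_2$,

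$$G_U\ge\mathbb E_\phi\sum_i|\operatorname{Tr}(H_\phi\Delta_i)|\ge c\sum_i\|\Delta_i\|_2/\sqrt d\ge cD/d. \tag{S7}$$

For a second estimate, we use the fact that the trace class has cotype 2 (Tomczak-Jaegermann 1974). It implies that some signs $w_i$ satisfy

$$\Big\|\sum_iw_i\Delta_i\Big\|_1\ge c\Big(\sum_i\|\Delta_i\|_1^2\Big)^{1/2}\ge cD/\sqrt m .$$

Theorem 3(a) and (1), with rank at most $d$ and $T=\Lambda/d\le d$, then give

$$G_U\ge g_U\Big(\sum_iw_i\Delta_i\Big)\ge c\,\frac{\sqrt\Lambda}{d}\cdot\frac{D}{\sqrt m}. \tag{S8}$$

The larger of the bounds (S7) and (S8) is at least $cD\sqrt{1+\Lambda/m}\,/d$. This proves Theorem 4.

The first claim of Corollary 4.1 is the averaged estimate in (S7), for the circuit $JW_\phi$. The second follows from the upper bound in Theorem 4. ∎

### Proof of Proposition 5

Apply (S6) with $m=1$. It gives a matrix $S=Z\otimes WZ_1W^\dagger\otimes Z$ with $|\operatorname{Tr}(H(\theta)S)|/d\le C\sqrt\Lambda/d$ for all $\theta$. Consider the states $2^{-n}(I\pm\delta S\otimes I)$. They have $\|\Delta_1\|_1=2\delta$, and their marginals agree on all other windows.

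Whatever window and angles are used, the outcome of a repetition has mean $\beta$ under one state and $-\beta$ under the other, where

$$|\beta|\le\min\{1/2,\ C\delta\sqrt\Lambda/d\}.$$

The relative entropy of these two outcome distributions is $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$. By the chain rule, the relative entropy of $R$ adaptive repetitions is at most $CR\delta^2\Lambda/d^2$. Error at most $1/3$ requires total variation distance at least $1/3$. Pinsker's inequality therefore gives $R\ge c\,d^2/(\Lambda\delta^2)$.

Conversely, suppose that $\|\Delta_i\|_1\ge2\delta$ for some window $i$. By Theorem 3(a) and (1), some choice of angles makes the two means in that window differ by at least $c\delta\sqrt\Lambda/d$. By Hoeffding's inequality, comparing the sample mean of $C\,d^2/(\Lambda\delta^2)$ repetitions with their midpoint has error at most $1/3$. ∎
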